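# BLOCK SHRINKAGE UP TO CHANNEL CAPACITY: THE EXACT COST OF LEARNING THE BEST BLOCK RULE

Claude

*Autonomous unpublished manuscript*

A block shrinkage estimator cuts $d$ noisy coefficients into blocks of length $L$ and applies one rule to every block. This paper determines how closely the data can imitate the best such rule when its form is unrestricted. For signals of average power at most $s$, the minimax regret is asymptotic to $s\min\{(1+s)^{-1},d^{-2/(L+2)}\}$ whenever $L/\log\log d\to\infty$. A one-dimensional variational formula gives the limiting regret over every $\ell_p$ ball. One estimator, built on Stein's unbiased risk estimate, attains these values for all block lengths and all balls. If the power of each block is bounded, the regret jumps from $0$ to $s/(1+s)$ when $L^{-1}\log d$ falls below the Shannon capacity. Nonparametric maximum likelihood breaks down well before this point, whereas a clipped version reaches it in polynomial time. In wavelet regression, ideal adaptation to block rules is possible exactly when $L=o(\log n)$.

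**1. Introduction.** Let observations follow the regression model
$$y_i=f(i/n)+z_i,\qquad i=1,\ldots,n,\tag{1}$$
with independent standard normal errors. A wavelet transform turns (1) into one normal mean problem per resolution level. Block methods treat neighboring coefficients of a level together, and so can profit from their dependence. They go back to Efromovich (1985) and were developed for wavelets by Hall, Kerkyacharian and Picard (1999) and Cai (1999).

Cai and Zhou (2009) let the data choose the block rule. At a level with $d$ coefficients, their SureBlock estimator imitates the best blockwise James–Stein rule over all thresholds and all block sizes $L\le d^{1/2}$. Such a rule sees a block only through its energy. The natural benchmark is the best of *all* maps from $\mathbb R^L$ to $\mathbb R^L$. How long may the blocks be before this benchmark is out of reach, and by how much is it then missed?

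For $L=1$ this is the compound decision problem of Robbins (1951). Zhang (2005) showed that its oracle can be imitated over all Besov bodies, and Jiang and Zhang (2009) analyzed the rule based on the nonparametric maximum likelihood estimator (NPMLE). Saha and Guntuboyina (2020) and Soloff, Guntuboyina and Sen (2025) treated fixed $L>1$. Their bounds contain powers of $\log d$ that grow with $L$, and do not cover the customary block size $L\asymp\log d$. For discrete alphabets, the universal denoiser of Weissman et al. (2005) handles windows short enough that noisy contexts repeat, and Viswanathan and Ordentlich (2009) gave lower bounds. To our knowledge, neither the critical block length nor the size of the regret beyond it has been identified.

We determine both. Put $r=L^{-1}\log d$, the rate of a code with about one codeword per block. When $r$ is bounded, the minimax regret over signals of average power at most $s$ is asymptotically
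$$\min\Big\{\frac{s}{1+s},\;se^{-2r}\Big\}.$$
The first term is the risk of ideal linear shrinkage, and the second is the Gaussian distortion–rate function. When every block has power at most $s$, the regret is all or nothing, with critical block length $2\log d/\log(1+s)$. The NPMLE can fail to remove any noise as soon as $L$ exceeds $2\log d/\{1+\log(1+s)\}$.

The lower bounds use the random codes of Shannon (1948). It is known that the Bayes risk of a random code changes abruptly at capacity [Merhav, Guo and Shamai (2010)], and a related transition has been described for diffusion models [Biroli et al. (2024)]. The main point here is the matching upper bound, which holds for arbitrary deterministic signals and uses noisy data only. It shows that the oracle's sole advantage is its ability to recognize individual blocks.

Section 2 treats a single resolution level and contains the main results. Section 3 describes the wavelet estimator, Section 4 concerns computation and the NPMLE, and Section 5 gives the regret over Besov bodies. All proofs are in Section 6.

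**2. Block rules for a normal mean.** We observe $x=\theta+z$, with $z\sim N(0,I_d)$, and measure risk by $R(\hat\theta,\theta)=d^{-1}E\|\hat\theta-\theta\|^2$. For $1\le L\le d^{1/2}$ let $m=\lfloor d/L\rfloor$. Write $X_b,\mu_b,Z_b\in\mathbb R^L$ for the $b$th blocks of $x,\theta,z$. The *ideal block risk* is
$$R_L(\theta)=\inf_{g:\mathbb R^L\to\mathbb R^L}\ d^{-1}\sum_{b=1}^mE\|X_b+g(X_b)-\mu_b\|^2 .\tag{2}$$
The oracle is not charged for an incomplete last block. Let $\phi_v$ be the $N(0,vI_L)$ density, $\phi=\phi_1$, and $\rho(y)=\sum_b\phi(y-\mu_b)$. The infimum in (2) is attained at $g^*=\nabla\rho/\rho$. Define
$$\mathrm{Reg}_L(\hat\theta,\Theta)=\sup_{\theta\in\Theta}\{R(\hat\theta,\theta)-R_L(\theta)\},\qquad \mathrm{Reg}^*_L(\Theta)=\inf_{\hat\theta}\mathrm{Reg}_L(\hat\theta,\Theta).$$

2.1. *The SureCode procedure.* Put $\Lambda=\log d$. List the real trigonometric polynomials with rational coefficients and frequencies as $\gamma_1=0,\gamma_2,\ldots$. Let $\Gamma_d$ consist of those $\gamma_j$, $j\le\Lambda$, whose modulus is at most $\Lambda$ on the strip $|\mathrm{Im}\,y|\le1$. They act on vectors coordinatewise.

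A *codebook rule* is specified by a block size $L\le\Lambda^2$, a threshold $\lambda\in\{0,\ldots,L\}$, a function $\gamma\in\Gamma_d$, and $0\le K\le d$ codewords $c_k\in d^{-2}\mathbb Z^L\cap[-d^\Lambda,d^\Lambda]^L$ with weights $w_k\in\{1,\ldots,d^8\}$. It is
$$g(y)=\frac{\sum_kw_ke^{-\|y-c_k\|^2/2}(c_k-y)+e^{-\lambda/2}\gamma(y)}{\sum_kw_ke^{-\|y-c_k\|^2/2}+e^{-\lambda/2}}.\tag{3}$$
The map $y+g(y)$ pulls a block toward nearby codewords, and falls back on a term-by-term rule if there are none. With one codeword at the origin and $\gamma=0$, it is a smooth form of block thresholding.

Let $G_g(x)\in\mathbb R^d$ have blocks $g(X_b)$, with zeros in the incomplete block. For a probability vector $\omega$ on the set of all codebook rules, put $G_\omega=\sum_g\omega_gG_g$. The unbiased risk estimate of Stein (1981) for $x+G(x)$ is $\mathrm{SURE}(G)=d+\|G\|^2+2\,\mathrm{div}\,G$. Let $\hat\omega$ minimize
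$$\tfrac12\mathrm{SURE}(G_\omega)+\sum_g\omega_g\{\tfrac12\mathrm{SURE}(G_g)+\mathrm{pen}(g)\},\qquad\mathrm{pen}(g)=\Lambda^{13}(K_g+1).\tag{4}$$
The *SureCode* estimator is $\hat\theta^*=x+G_{\hat\omega}(x)$. Block sizes, thresholds and codebooks are thus all chosen from the data.

REMARK. Criterion (4) is the $Q$-aggregation used for affine estimators by Dai, Rigollet, Xia and Zhang (2014) and Bellec (2018). Fast rates for SURE over Bayes rules were obtained by Ghosh, Ignatiadis, Koehler and Lee (2025), and Lemma 2 below is in the spirit of their argument.

2.2. *An oracle inequality.* Given $L$ and $\lambda$, set
$$S(y)=e^{-\lambda/2}+\sum_be^{-\|y-\mu_b\|^2/2},\qquad q_b(y)=\frac{e^{-\|y-\mu_b\|^2/2}}{S(y)},\qquad a(y)=\frac{e^{-\lambda/2}}{S(y)},$$
and $\bar q_b=Eq_b(X_b)$.

THEOREM 1. *There are absolute constants $C,d_0$ such that, for $d\ge d_0$, $\|\theta\|_\infty\le d^\Lambda$, $L\le\Lambda^2$, $\lambda\in\{0,\ldots,L\}$ and $\gamma\in\Gamma_d$,*
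$$R(\hat\theta^*,\theta)\le R_L(\theta)+\frac{1+\Lambda^{-1}}d\sum_bE\,a(X_b)\|Z_b+\gamma(X_b)\|^2+\frac{C\Lambda^{13}}d\Big(1+\sum_b\bar q_b^{1/2}\Big).\tag{5}$$

With $\lambda$ slightly below $L$, the last term tends to zero uniformly in $\theta$ once $L/\log\log d\to\infty$; see (9). The middle term is the loss of the fallback rule where $a(X_b)$ is not small. There the likelihood summed over all $m$ means is not much larger than that of the true mean, so the oracle can nearly name the block.

2.3. *The minimax regret.* Let $\Theta_p(u)=\{\theta:d^{-1/p}\|\theta\|_p\le u\}$. For $\xi\sim P$ and an independent $\zeta\sim N(0,1)$, let $\mathrm{mmse}(P)=E\,\mathrm{Var}(\xi\mid\xi+\zeta)$. Let $I(P)$ be the mutual information between $\xi$ and $\xi+\zeta$, and $\|P\|_p$ the $L_p$ norm of $\xi$. With $\sup\emptyset=0$, define
$$\Delta_p(u,r)=\sup\{\beta\,\mathrm{mmse}(P):\ 0<\beta\le1,\ \beta^{1/p}\|P\|_p\le u,\ I(P)\ge r\}.\tag{6}$$

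THEOREM 2. *Let $0<p\le\infty$, $u>0$ and $L^{-1}\log d\to r\in[0,\infty]$ as $d\to\infty$. If $p=\infty$, exclude the single value $r=\sup\{I(P):\|P\|_\infty\le u\}$. Then both $\mathrm{Reg}^*_L(\Theta_p(u))$ and $\mathrm{Reg}_L(\hat\theta^*,\Theta_p(u))$ converge to $\Delta_p(u,r)$.*

For $p=2$ the answer is explicit, and it remains exact when the regret tends to zero. Let $\mathcal B(s)$ be the set of $\theta$ in which every block, including the incomplete one, has squared norm at most $sL$. Put $\mathsf C(s)=\frac12\log(1+s)$.

THEOREM 3. *Fix $s>0$. The following hold for $\mathrm{Reg}^*_L$, and also for $\mathrm{Reg}_L(\hat\theta^*,\cdot)$.*

(a) (Average power.) *If $L/\log\log d\to\infty$, then*
$$\mathrm{Reg}^*_L(\Theta_2(\sqrt s))=(1+o(1))\,s\min\{(1+s)^{-1},d^{-2/(L+2)}\}.$$

(b) (Capacity threshold.) *Let $L^{-1}\log d\to r\in(0,\infty)$. If $r>\mathsf C(s)$, then $\mathrm{Reg}^*_L(\mathcal B(s))=O(d^{-c})$ for some $c>0$. If $r<\mathsf C(s)$, then $\mathrm{Reg}^*_L(\mathcal B(s))\to s/(1+s)$.*

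REMARK. Part (b) also holds in the empirical Bayes problem, where $d=mL$, the $\mu_b$ are drawn independently from an unknown prior on $\{\|\mu\|^2\le sL\}$, and the benchmark is its Bayes risk. The lower bound persists even if, when one block is estimated, the means of all other blocks are revealed. Learning a denoiser in dimension $L$ therefore takes $(1+s)^{L/2+o(L)}$ examples in the worst case, whether they are clean or noisy.

**3. SureCode for wavelet regression.** Let $n=2^J$. An orthogonal discrete wavelet transform of $(n^{-1/2}y_i)$ gives $2^{j_0}$ coarse coefficients and
$$\tilde y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad j_0\le j<J,\quad1\le k\le2^j.$$
At each level with $2^j\ge d_0$, estimate $\theta_j=(\theta_{j,k})_k$ by $n^{-1/2}\hat\theta^*(n^{1/2}\tilde y_j)$. Leave the other coefficients unchanged and invert the transform. Call the result $\hat f^*$. No preliminary test for sparsity is used.

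The risk is $R(\hat f,f)=n^{-1}\sum_iE\{\hat f(i/n)-f(i/n)\}^2$. The benchmark uses the ideal block rule at every level:
$$R_L(f)=n^{-1}\sum_j2^jR_{L_j}(n^{1/2}\theta_j),\qquad L_j=\min\{L,\lfloor2^{j/2}\rfloor\}.$$

**4. Implementation.** SureCode involves an exhaustive search and a large logarithmic penalty. It identifies what is statistically possible and is not proposed for practical use. The usual computational approach is to let $\hat F$ maximize $\sum_b\log(F*\phi)(X_b)$ over all priors $F$, and to apply the Bayes rule of $\hat F$ to each block. Denote this estimator by $\hat\theta^{ML}$.

In high dimension an atom placed at a data point gains a likelihood factor of about $e^{L/2}$ over the true mean. Clipping the kernel removes this incentive. Fix $0<\epsilon<1$ and $A>0$, and let $k_c(y)$ be the point nearest to $\phi_{1-\epsilon}(y-c)$ in the interval
$$[\,e^{-\epsilon L}\phi_{1+s}(y),\ de^{-2\epsilon L}\phi_{1+s}(y)\,].$$
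With $\eta=e^{-\sqrt L}$ and unit coordinate vectors $e_i$, the estimator $\hat\theta^{CL}$ is computed in three steps.

1. Draw $c_1,\ldots,c_N$ independently from $\phi_{1+s}$, where $N=\lceil d^A\rceil$.
2. Among convex combinations $h$ of $k_{c_1},\ldots,k_{c_N}$, find $\hat h$ maximizing, to within $1/d$, the average of $\log h$ over the $2Lm$ points $X_b\pm\eta e_i$.
3. Add to the $i$th coordinate of $X_b$ the quantity $(2\eta)^{-1}\log\{\hat h(X_b+\eta e_i)/\hat h(X_b-\eta e_i)\}$, truncated to $[-L,L]$.

Both estimators leave the incomplete block unchanged.

THEOREM 4. *Let $L^{-1}\log d\to r\in(0,\infty)$.*

(a) *If $r<\mathsf C(s)+\frac12$, then $\liminf\mathrm{Reg}_L(\hat\theta^{ML},\mathcal B(s))\ge1/(1+s)$.*

(b) *If $r>\mathsf C(s)$, there are $\epsilon$ and $A$, depending on $r$ and $s$, such that $\mathrm{Reg}_L(\hat\theta^{CL},\mathcal B(s))\to0$. This estimator requires $d^{O(1)}$ operations on real numbers.*

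**5. Regret over Besov bodies.** We impose the smoothness constraint on the discrete coefficients of Section 3. Thus $f\in B^\alpha_{p,q}(M)$ means that $(2^{j(\alpha+1/2-1/p)}\|\theta_j\|_p)_j$ has $\ell_q$ norm at most $M$. The minimax risk is of order $n^{-2\alpha/(2\alpha+1)}$ [Donoho and Johnstone (1998)]. Following Zhang (2005), an estimator is *ideally adaptive* if its maximum regret is of smaller order.

THEOREM 5. *Let $0<p<\infty$, $0<q\le\infty$, $M>0$ and $\alpha>(1/p-1/2)_+$. Suppose $\log n/\{(2\alpha+1)L\}\to r\in[0,\infty]$. Then $\inf_{\hat f}\sup_{B^\alpha_{p,q}(M)}\{R(\hat f,f)-R_L(f)\}$ equals*
$$\frac1n\sup\Big\{\sum_j2^j\Delta_p(u_j,r):\ \|(2^{j(\alpha+1/2)}u_j)_j\|_q\le M\sqrt n\Big\}+o(n^{-2\alpha/(2\alpha+1)}),\tag{7}$$
*and $\hat f^*$ attains this value. In particular, $\hat f^*$ is ideally adaptive for every $L=o(\log n)$, and no estimator is ideally adaptive for any other sequence $L$.*

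Cai (1999) found that block size $\log n$ gives a fixed thresholding rule both global and local adaptivity. Theorem 5 shows that this is also the order at which the best block rule can no longer be learned.

**6. Proofs.** We first establish an aggregation inequality and a general lower bound, and then prove the theorems in order. Throughout, $d$ is sufficiently large and $C,c$ are positive constants that may change between appearances.

6.1. *Preparatory results.*

LEMMA 1. *Let $g$ have the form (3), with arbitrary $c_k\in\mathbb R^L$ and nonnegative weights of total at most $d^9$. As a function of $y_i$, the component $g_i$ is analytic and bounded by $7\Lambda$ on $|\mathrm{Im}\,y_i|\le1/(3\Lambda)$. If each codeword is moved by at most $\varepsilon$, then $g(y)$ changes by at most $C\Lambda^3\varepsilon$ for real $y$.*

PROOF. Fix a real $y$ and put $v_k=\|y-c_k\|$. Call $k$ far if $v_k>3\Lambda$, and near otherwise. Since $\lambda\le\Lambda^2$,
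$$\sum_{\rm far}w_k(1+v_k)^2e^{-v_k^2/2}\le\tfrac14e^{-\lambda/2}.\tag{8}$$
Adding an imaginary part $\sigma$, with $|\sigma|\le1/(3\Lambda)$, to $y_i$ multiplies the $k$th term of the denominator by $e^{\sigma^2/2}\le2$ and rotates it by an angle at most $|\sigma|v_k$. Let $D$ be the sum of the moduli of the near terms. As $\cos1>1/2$, the denominator has real part at least $(D+e^{-\lambda/2})/2$. The $i$th numerator has modulus at most $(3\Lambda+1)(D+e^{-\lambda/2})$. This proves the first claim.

Let $t_k$ be the $k$th term of the denominator divided by the whole denominator. The derivative of $g$ when the codewords move with velocities $\dot c_k$ is
$$\sum_kt_k\{\dot c_k+\langle y-c_k,\dot c_k\rangle(c_k-y-g)\}.$$
By (8), $\sum t_kv_k^2\le9\Lambda^2+1$. Also $\|g\|\le7\Lambda^2$, and the second claim follows. $\square$

LEMMA 2. *Let $B=14\Lambda$. If $\psi$ is real on $\mathbb R$, and analytic and bounded by $B$ on $|\mathrm{Im}\,y|\le1/B$, then for $\zeta\sim N(0,1)$,*
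$$E\psi'(\zeta)^2\le C\Lambda^4E\psi(\zeta)^2+C\Lambda^6d^{-2}.$$

PROOF. Let $\psi_j$ be the coefficients of $\psi$ in the orthonormal Hermite basis. By Cauchy's estimate,
$$\sum_jj(j-1)\cdots(j-k+1)\psi_j^2=E\psi^{(k)}(\zeta)^2\le k^{2k}B^{2k+2}.$$
Take $k=\lceil2\Lambda\rceil+1$ and $D=2ek^2B^2$. For $j>D$ the product on the left is at least $j(D/2)^{k-1}$. Hence $\sum_jj\psi_j^2\le D\sum_j\psi_j^2+k^2B^4e^{1-k}$. $\square$

PROPOSITION 1. *For every $\theta\in\mathbb R^d$ and every codebook rule $g_0$,*
$$R(\hat\theta^*,\theta)\le R(x+G_{g_0},\theta)+\mathrm{pen}(g_0)/d.$$

PROOF. Up to a constant, (4) equals $\frac12\|G_\omega\|^2+\sum\omega_gb_g$, where $b_g=\frac12\|G_g\|^2+2\,\mathrm{div}\,G_g+\mathrm{pen}(g)$. Optimality in the direction of $g_0$ gives
$$\langle G_{\hat\omega},G_{g_0}-G_{\hat\omega}\rangle+b_{g_0}-\sum_g\hat\omega_gb_g\ge0.$$
Adding this quantity to the difference of the losses yields
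$$\|z+G_{\hat\omega}\|^2-\|z+G_{g_0}\|^2\le\mathrm{pen}(g_0)+\max_g\{Y(g)-\mathrm{pen}(g)\}.$$
Here $Y(g)=\sum_iY_i$, with $Y_i=2z_ih_i-2\partial_ih_i-h_i^2/2$ and $h=G_g-G_{g_0}$.

By Lemma 1, $|h_i|\le B$ and $|\partial_ih_i|\le B^2$. Stein's identity gives $EY_i=-Eh_i^2/2$. Let $0\le t\le\Lambda^{-5}$. On $|z_i|\le B$ we have $t|Y_i|\le1$ and $Y_i^2\le CB^2h_i^2+8(\partial_ih_i)^2$. The event $|z_i|>B$ contributes at most $d^{-2}$ to $EY_i^2e^{t|Y_i|}$. Applying Lemma 2 conditionally on the other coordinates, we obtain
$$Ee^{tY_i}\le1-\tfrac t2Eh_i^2+Ct^2(\Lambda^4Eh_i^2+\Lambda^6d^{-2})\le1+d^{-2}.$$

The variable $Y_i$ depends only on those $z_j$ with $|j-i|<\lfloor\Lambda^2\rfloor$. The $Y_i$ in one residue class modulo $2\lfloor\Lambda^2\rfloor$ are therefore independent. Hölder's inequality over the classes gives $E\exp\{Y(g)/\Lambda^8\}\le2$.

There are at most $e^{2\Lambda^4(K+1)}$ rules with $K$ codewords, so $\sum_g\exp\{-\mathrm{pen}(g)/\Lambda^8\}\le1/2$. By Jensen's inequality the expected maximum above is at most zero. $\square$

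LEMMA 3. *Let $L\to\infty$. Suppose either that* (i) *$P$ is fixed, $0<I(P)<\infty$ and $cm\le m_1\le m$, or that* (ii) *$P=N(0,t)$, $t\to\infty$ and $cm/t\le m_1\le m$. Suppose also that $\log m_1\le L\{I(P)-c\}$. Let $\Pi$ be $P^{\otimes L}$ conditioned on an event $\Omega_L$ whose probability tends to one. Draw $\mu_1,\ldots,\mu_{m_1}$ independently from $\Pi$ and set the rest of $\theta$ to zero. Then*
$$\inf_{\hat\theta}ER(\hat\theta,\theta)\ge\frac{m_1L}d\{\mathrm{mmse}(P)-o(1)\},\qquad ER_L(\theta)=o\Big(\frac{m_1L}d\Big).$$

PROOF. By independence, the first claim concerns a single block $X=\mu+Z$. Project the Bayes rule for $\Pi$ on the ball with center $X$ and radius $\sqrt{2L}$, and use it under $P^{\otimes L}$. On $\Omega_L\cap\{\|Z\|^2\le2L\}$ the projection does not increase the loss. Elsewhere the loss is at most $4L+2\|Z\|^2$. Thus the Bayes risk for $\Pi$ is at least $L\,\mathrm{mmse}(P)-o(L)$.

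For the second claim, fix $v\in(1,1+\|P\|_2^2)$ in case (i), and let $v=\sqrt t$ in case (ii). Consider the rule that returns $0$ if $\|X\|^2\le vL$, and otherwise the nearest of $0,\mu_1,\ldots,\mu_{m_1}$. In the latter case its loss is at most $4\|Z\|^2$.

On a zero block the risk is at most $4E\|Z\|^21\{\|Z\|^2>vL\}$. This is $o(L)$ in case (i) and $O(L/v^3)$ in case (ii), hence $o(Lm_1/m)$ in both.

On one of the first $m_1$ blocks, the event $\|X\|^2\le vL$ carries loss at most $2vL+2\|Z\|^2$. Its probability is $o(1/v)$. In case (i) this is the law of large numbers, and in case (ii) the probability is at most $2(ev/t)^{L/2}$. Outside this event, the loss vanishes unless $\|Z\|^2>vL$ or another of the $m_1$ means lies within $\|Z\|$ of $X$.

Let $\rho_P=P^{\otimes L}*\phi$. By Markov's inequality, the last event has conditional probability at most $2m_1\rho_P(X)/\phi(Z)$. The law of large numbers gives
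$$L^{-1}\log\{\phi(Z)/\rho_P(X)\}-I(P)\to0$$
in probability. In case (ii) this difference is simply $\{\|X\|^2/(1+t)-\|Z\|^2\}/(2L)$. The error probability therefore tends to zero. Since $\|Z\|^2/L$ is uniformly integrable, the risk on the block is $o(L)$. $\square$

We also record four bounds for the terms of (5). Let $0<\delta<1$ and $\lambda=\lfloor(1-\delta)L\rfloor$. Since $q_b(X_b)\le\min\{1,e^{(\lambda-\|Z_b\|^2)/2}\}$,
$$\bar q_b\le Ee^{\delta(\lambda-\|Z_b\|^2)/2}=e^{\delta\lambda/2}(1+\delta)^{-L/2}\le e^{-\delta^2L/4}.\tag{9}$$
The definition of $a$ gives
$$a\rho\le(2\pi)^{-L/2}e^{-\lambda/2}\le2e^{\delta L/2}(2\pi e)^{-L/2}.\tag{10}$$
A ball of radius $\sqrt{vL}$ has volume at most $(2\pi ev)^{L/2}$, so
$$\sum_bE\,a(X_b)1\{\|X_b\|^2\le vL\}\le2(e^\delta v)^{L/2}.\tag{11}$$
Finally, with $\beta_d=m^{-1}\sum_bEa(X_b)$, the Cauchy–Schwarz inequality gives
$$d^{-1}\sum_bE\,a(X_b)\|Z_b\|^2\le(3\beta_d)^{1/2}.\tag{12}$$

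6.2. *Proof of Theorem 1.* We replace the oracle's list of means by a short random sublist. This is the soft covering idea of Wyner (1975) and Han and Verdú (1993), applied here to a posterior mean.

Write $\|g\|_\rho^2=\int\|g\|^2\rho$. Because $y+g^*(y)$ is a conditional expectation, every rule with block size $L$ satisfies
$$dR(x+G_g,\theta)\le dR_L(\theta)+\|g-g^*\|_\rho^2+L.\tag{13}$$
Let $\bar g$ be (3) with codewords $\mu_1,\ldots,\mu_m$ and unit weights. Then $\bar g-g^*=a(\gamma-g^*)$. By $a^2\le a$ and Jensen's inequality,
$$\|\bar g-g^*\|_\rho^2\le\sum_bE\,a(X_b)\|Z_b+\gamma(X_b)\|^2.\tag{14}$$

Put $w_b=\min\{d,\lceil\bar q_b^{-1/2}\rceil\}$. Independently for each $b$, let $W_b=w_b$ with probability $1/w_b$, and $W_b=0$ otherwise. Let $\tilde g$ use the codewords $\mu_b$ with weights $W_b$. The number $K$ of nonzero weights satisfies $EK\le1+\sum_b\bar q_b^{1/2}$. Dividing the numerator and denominator of $\tilde g$ by $S$ shows that
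$$\tilde g-\bar g=\sum_b(W_b-1)q_b\,(\mu_b-y)-\tilde g\sum_b(W_b-1)q_b.$$
Since $EW_b=1$, $\mathrm{Var}\,W_b\le w_b$ and $\|\tilde g\|\le7\Lambda^2$,
$$E\|\tilde g(y)-\bar g(y)\|^2\le\sum_bw_bq_b(y)^2\{2\|y-\mu_b\|^2+98\Lambda^4\}.$$
Integrate, using $q_b(y)\rho(y)\le\phi(y-\mu_b)$. The regions $\|y-\mu_b\|^2>\Lambda^4$ contribute at most one in total, so
$$E\|\tilde g-\bar g\|_\rho^2\le100\Lambda^4\sum_bw_b\bar q_b+1\le200\Lambda^4\sum_b\bar q_b^{1/2}+1.$$

Round the codewords toward zero to the grid $d^{-2}\mathbb Z^L$. By Lemma 1 this produces a codebook rule $g_0$ with $\|g_0-\tilde g\|_\rho\le1$. Now
$$\|g_0-g^*\|_\rho^2\le(1+\Lambda^{-1})\|\bar g-g^*\|_\rho^2+(1+\Lambda)\|g_0-\bar g\|_\rho^2.$$
Apply Proposition 1, (13) and (14), and average over $(W_b)$. $\square$

6.3. *Proof of Theorem 2.* Let $H$ denote differential entropy. A law $\nu$ on $\mathbb R$ with a finite logarithmic moment satisfies
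$$H(\nu)=\int\log\{\pi(1+y^2)\}\,d\nu-\mathrm{KL}(\nu\,\|\,\text{Cauchy}).\tag{15}$$
Since $I(P)=H(P*N(0,1))-\frac12\log2\pi e$, it follows that $I(P)\le C_p\log(2+\|P\|_p)$. Hence $\Delta_p(u,r)\to0=\Delta_p(u,\infty)$ as $r\to\infty$.

*Upper bound for $0<r<\infty$.* Take any sequence $\theta\in\Theta_p(u)$; we may pass to subsequences freely. Use (5) with $\delta=L^{-1/4}$. By (9) its last term tends to zero. Assume $\beta_d\to\beta$. If $\beta=0$, take $\gamma=0$ and use (12).

If $\beta>0$, define a probability law for a pair $(\mu,Z)$ by
$$\mathbb Q\Psi=(\beta_dm)^{-1}\sum_bE\,a(X_b)\Psi(\mu_b,Z_b).$$
Let $(\xi,\zeta)$ be a uniformly chosen coordinate of $(\mu,Z)$, and let $P_d$ be the law of $\xi$. Then $\beta_d^{1/p}\|P_d\|_p\le u+o(1)$. We may therefore assume that $P_d$ converges weakly to some $P$ with $\beta^{1/p}\|P\|_p\le u$.

Let $\psi$ be continuous with $|\psi(\xi,\zeta)|\le C(1+\zeta^2)$. Its average over the coordinates of $(\mu_b,Z_b)$ has variance $O(1/L)$, uniformly in $b$. Replacing that average by its mean changes $\mathbb Q\psi$ by $O(L^{-1/2})$. Consequently
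$$\mathbb Q\psi(\xi,\zeta)\to\int\psi\,d\{P\otimes N(0,1)\}.\tag{16}$$

Under $\mathbb Q$, the vector $\mu+Z$ has density $a\rho/(\beta_dm)$. By concavity and subadditivity of entropy, followed by (10),
$$H(\xi+\zeta)\ge L^{-1}H(\mu+Z)\ge r+\tfrac12\log2\pi e-o(1).$$
By (16), $\xi+\zeta$ converges in law to $P*N(0,1)$, and its moments of order $\min(p,2)$ are bounded. The first term of (15) therefore converges, while relative entropy is lower semicontinuous. It follows that $I(P)\ge r$, so $(\beta,P)$ is feasible in (6).

The $\gamma_j$ are dense in $L_2(P*N(0,1))$. Given $\epsilon>0$, choose one for which the rule $y+\gamma(y)$ has Bayes risk at most $\mathrm{mmse}(P)+\epsilon$. It belongs to $\Gamma_d$ for large $d$. By (16), the middle term of (5) has limit at most $\beta\,\mathrm{mmse}(P)+\epsilon$.

*Upper bound for $r=\infty$ and $r=0$.* If $L=o(\log d)$ and $0<r'<\infty$, choose a multiple $L'$ of $L$ with $\log d/L'\to r'$. Since $R_{L'}\le R_L$, the regret is at most $\Delta_p(u,r')+o(1)$. Now let $r'\to\infty$. In particular, $R(\hat\theta^*,\theta)\le R_1(\theta)+o(1)$ uniformly over $\Theta_p(u)$. But $R_1(\theta)$ is the mmse of the empirical distribution of the $\theta_i$, and so is at most $\Delta_p(u,0)$. This settles $r=0$.

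*Lower bound.* Let $(\beta,P)$ be feasible in (6). There is a compactly supported $P_1$ with $I(P_1)>r$. If $p=\infty$, it can be chosen on $[-u,u]$ because the boundary value of $r$ is excluded. Both $I$ and mmse are concave. Thus $P'=(1-\epsilon)P+\epsilon P_1$ has $I(P')>r$ and $\mathrm{mmse}(P')\ge(1-\epsilon)\mathrm{mmse}(P)$.

For $p<\infty$ set
$$\Omega_L=\{\|\mu\|_p^p\le(1+\epsilon)L\|P'\|_p^p\},\qquad\beta'=\min\Big\{\beta,\frac{u^p}{(1+\epsilon)\|P'\|_p^p}\Big\}.$$
For $p=\infty$ set $\Omega_L=\mathbb R^L$ and $\beta'=\beta$. With $m_1=\lfloor\beta'm\rfloor$, the prior of Lemma 3 is supported in $\Theta_p(u)$. Every estimator has average regret at least $\beta'\mathrm{mmse}(P')-o(1)$ under it. Let $\epsilon\to0$. $\square$

6.4. *Proof of Theorem 3.* (a) Put $T=d^{2/(L+2)}$, so that $T^{L/2}=d/T$. By passing to subsequences, assume that $T\to e^{2r}$ with $r\in[0,\infty]$.

Suppose $r<\infty$. A law with second moment $t$ has $\mathrm{mmse}\le t/(1+t)$ and $I\le\mathsf C(t)$, with equality in both for $N(0,t)$. Hence
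$$\Delta_2(\sqrt s,r)=\sup_{t\ge e^{2r}-1}\frac{\min(s,t)}{1+t}=\frac s{\max(1+s,e^{2r})},$$
and Theorem 2 applies.

Now suppose $T\to\infty$. For the lower bound use Lemma 3(ii) with
$$t=(1+\epsilon)T,\qquad\Omega_L=\{\|\mu\|^2\le(1+\epsilon)tL\},\qquad m_1=\Big\lfloor\frac{sm}{(1+\epsilon)t}\Big\rfloor.$$
Its rate condition holds because $m_1\le sT^{L/2}$. The prior is supported in $\Theta_2(\sqrt s)$, and the regret is at least $(1-o(1))s/\{(1+\epsilon)^2T\}$.

For the upper bound, fix $\delta\in(0,1)$ and use (5) with $\gamma=0$. Put $v=e^{-3\delta}T$. By (11),
$$\sum_bE\,a(X_b)\|Z_b\|^21\{\|X_b\|^2\le vL\}\le2\Lambda^4e^{-\delta L}d/T+1=o(d/T).$$
At most $sd/\{(1-\delta)^2vL\}$ blocks have $\|\mu_b\|^2>(1-\delta)^2vL$, and each contributes at most $L$. For any other block, $\|X_b\|^2>vL$ forces $\|Z_b\|^2>\delta^2vL$, and this event contributes $O(L/v^2)$. The middle term of (5) is thus at most
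$$(1+o(1))\,e^{3\delta}(1-\delta)^{-2}s/T.$$

It remains to show that the last term of (5) is $o(1/T)$. Let $v_b=1+\|\mu_b\|^2/L$, so that $\sum v_b\le(1+s)d$. The $O(d/T)$ blocks with $v_b>T/(8e)$ contribute $O(e^{-\delta^2L/8}d/T)$ to $\sum\bar q_b^{1/2}$, by (9).

For $V\ge1$, use $\sum_bq_b\le1$ and $\|y-\mu\|^2\ge\|y\|^2/(1+V)-\|\mu\|^2/V$ to obtain
$$\sum_{v_b\le V}\bar q_b\le\int\max_{v_b\le V}\phi(y-\mu_b)\,dy\le(2eV)^{L/2}.$$
There are $O(d/V)$ blocks with $V/2<v_b\le V$. For $V=2^{-k}T/(8e)$, the Cauchy–Schwarz inequality bounds their contribution by $C2^{-L/2}2^{-k(L/4-1/2)}d/T$. Sum over $k\ge0$. Since $L/\log\log d\to\infty$, the exponential factors absorb $\Lambda^{13}$. Finally let $\delta\to0$.

(b) If $r>\mathsf C(s)$, fix $v>1+s$ and $\delta\in(0,1)$ with $\frac12\log(e^\delta v)<r$. By (11),
$$\beta_d\le2m^{-1}(e^\delta v)^{L/2}+\max_bP(\|X_b\|^2>vL)=O(e^{-cL})$$
uniformly over $\mathcal B(s)$. Now use (5), (9) and (12).

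If $r<\mathsf C(s)$, the upper bound follows from (a), since $\mathcal B(s)\subset\Theta_2(\sqrt{s+\epsilon})$ for large $d$. For the lower bound use Lemma 3(i) with $m_1=m$, $\Omega_L=\{\|\mu\|^2\le sL\}$ and $P=N(0,t)$, where $t<s$ and $\mathsf C(t)>r$. Then let $t\uparrow s$. $\square$

*Proof of the remark after Theorem 3.* Under an i.i.d. prior, $ER_L(\theta)$ is at most the Bayes risk per coordinate, which gives the upper bounds. For the lower bound, let the unknown prior be uniform on $Lm$ independent draws from the law $\Pi$ just used. By Lemma 3, applied with $Lm$ blocks, its expected Bayes risk per coordinate is $o(1)$. With probability at least $1-1/L$, the draw selected for block $b$ is selected for no other block. Given the selected indices, $\mu_b$ then has law $\Pi$ and is independent of all other means. The first part of Lemma 3 completes the argument. $\square$

6.5. *Proof of Theorem 4.* (a) Choose $t<s$ and a small $\epsilon\in(0,1/2)$ such that
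$$2r<\log\{(1+t)(1-\epsilon)\}+1-\epsilon.\tag{17}$$
Draw the $\mu_b$ independently from $N(0,tI_L)$ conditioned on $\|\mu\|^2\le sL$. The density of $X_b$ is at most $2\phi_{1+t}$. Call $b$ typical if $\|X_b\|^2\ge(1-\epsilon)(1+t)L$. This has probability tending to one.

The first-order condition for $\hat F$ is $\sum_b\phi(X_b-\mu)/(\hat F*\phi)(X_b)\le m$ for all $\mu$. Taking $\mu=X_b$ gives $(\hat F*\phi)(X_b)\ge\phi(0)/m$. The fitted posterior $F_b$ of block $b$ therefore satisfies
$$F_b(d\mu)\le me^{-\|X_b-\mu\|^2/2}\hat F(d\mu).$$
Let $\hat\mu_b$ be its mean. Jensen's inequality gives $\|\hat\mu_b-X_b\|^2\le2\log m=O(L)$ for every $b$, and also
$$\sum_{b\text{ typical}}\|\hat\mu_b-X_b\|^2\le\epsilon mL+m\int D\,d\hat F,$$
where
$$D(\mu)=\sum_{b\text{ typical}}\|X_b-\mu\|^2e^{-\|X_b-\mu\|^2/2}1\{\|X_b-\mu\|^2>\epsilon L\}.$$

The measure $\hat F$ is supported in the convex hull of the data, since projection on that hull increases every likelihood. With probability tending to one, the hull lies in the ball of radius $L$. Take a $1$-net of this ball with at most $(3L)^L$ points. If $\mu'$ is a net point within distance one of $\mu$, then $D(\mu)\le\sum_bV_b$, where
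$$V_b=e^{-(1-\epsilon)\|X_b-\mu'\|^2/2}\,1\{b\text{ typical},\ \|X_b-\mu'\|^2>\epsilon L/2\}.$$
The $V_b$ are independent and bounded by $e^{-\epsilon L/8}$. By (17),
$$\sum_bEV_b\le2m\{(1+t)(1-\epsilon)e^{1-\epsilon}\}^{-L/2}\to0.$$
Chernoff's bound gives $P(\sum V_b\ge1)\le\exp(-e^{\epsilon L/8}/2)$, which survives a union bound over the net.

It follows that $\limsup d^{-1}E\|\hat\theta^{ML}-x\|^2\le\epsilon$. As $\epsilon$ is arbitrarily small, the average risk of $\hat\theta^{ML}$ tends to one. Linear shrinkage shows that $R_L\le s/(1+s)$ on $\mathcal B(s)$, and (a) follows.

(b) Choose $\epsilon$ so that
$$\tfrac12\log\{(1+s)/(1-\epsilon)\}<r-2\epsilon.\tag{18}$$
Call a quantity *small* if it is $O(e^{-cL})$ uniformly over $\mathcal B(s)$. Let $\mathbb P$ denote the average over the points $X_b\pm\eta e_i$, and let $F$ be uniform on the points $\mu_b\pm\eta e_i$. The mean measure of $\mathbb P$ has density $h_0=F*\phi$. Put
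$$\nu=F*\phi_\epsilon,\qquad\bar h=h_0+e^{-\epsilon L}\phi_{1+s}.$$
Completing the square shows that $\nu$ and $h_0$ are at most $e^{C_1L}\phi_{1+s}$, for some $C_1=C_1(s,\epsilon)$.

*Step 1: an upper bound for $\mathbb P(\hat h/\bar h)$.* For each $c$, $\mathbb P(k_c/\bar h)$ is an average of $m$ independent variables in $[0,de^{-\epsilon L}]$. Its mean is at most $\int k_c\le1+e^{-\epsilon L}$. Bernstein's maximal inequality gives
$$E\,\mathbb P(\hat h/\bar h)\le E\max_{j\le N}\mathbb P(k_{c_j}/\bar h)\le1+\text{small}.$$

*Step 2: a good competitor.* Let $c\sim\nu$ and $Y=c+\sqrt{1-\epsilon}\,Z$, so that $Y$ has density $h_0$. Then
$$\frac1L\log\frac{\phi_{1-\epsilon}(Y-c)}{\phi_{1+s}(Y)}=\frac12\log\frac{1+s}{1-\epsilon}-\frac{\|Z\|^2}{2L}+\frac{\|Y\|^2}{2(1+s)L}.$$
By (18) and chi-square concentration, the upper clipping level is exceeded with small probability. Hence $\bar k=\int k_c\,\nu(c)\,dc$ has small $L_1$ distance from $h_0$.

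Choose $A$ so that $N\ge2me^{C_1L}$. Except with small probability, rejection sampling extracts $m$ independent draws from $\nu$ among $c_1,\ldots,c_N$. Let $h_1$ be the average of their kernels, and let $h_1=k_{c_1}$ on the exceptional event. Off that event, the upper clipping level gives
$$E\|h_1-\bar k\|_1\le\int(m^{-1}de^{-2\epsilon L}\phi_{1+s}\bar k)^{1/2},$$
which is small. So $E\|h_1-\bar h\|_1$ is small.

The lower clipping level gives $\bar h/h_1\le e^{CL}$. Since $v\log v\le(v-1)(1+\log v)$ for $v\ge1$, and $h_1$ is independent of the data,
$$E\,\mathbb P\log(\bar h/h_1)\le(1+CL)\,E\|\bar h-h_1\|_1.$$
By the definition of $\hat h$, the quantity $E\,\mathbb P\log(\bar h/\hat h)$ is therefore also bounded above by a small quantity.

*Step 3: finite differences.* With $U=\hat h/\bar h$, Steps 1 and 2 show that $E\,\mathbb P(U-1-\log U)$ is small. So is $E\,\mathbb P(\bar h/h_0-1)$. Since $\eta=e^{-o(L)}$, Markov's inequality shows that, for all but a small expected fraction of blocks, $|\log(\hat h/h_0)|\le\eta^2$ at all $2L$ points of the block.

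The Hessian of $\log\rho$ is a posterior covariance minus $I_L$, and so has norm at most $1+sL$. Thus
$$\log\rho(y+v)=\log\rho(y)+\langle v,g^*(y)\rangle+O(L\eta^2),\qquad\|v\|\le2\eta.$$
As $mh_0(y)$ is the average of the values $\rho(y\pm\eta e_j)$, this gives
$$(2\eta)^{-1}\log\{h_0(y+\eta e_i)/h_0(y-\eta e_i)\}=g_i^*(y)+O(L\eta).$$
Also $\|g^*(X_b)\|\le\|Z_b\|+2\sqrt{sL}$, which exceeds $L$ with small probability. Hence $\hat\theta^{CL}$ agrees with the oracle to within $O(L\eta)$ per coordinate, outside a small expected fraction of blocks. On any block its loss is at most $2\|Z_b\|^2+2L^3$. The regret therefore tends to zero.

Finally, any two of the kernels have ratio at most $d$. The concave objective in the algorithm thus has second derivative at most $d^2$ in modulus along every segment of the simplex, parametrized by $[0,1]$. The Frank–Wolfe method reaches accuracy $1/d$ in $O(d^3)$ iterations, each costing $O(dN)$ operations. $\square$

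6.6. *Proof of Theorem 5.* We first control weak levels. The codebook rule with $L=1$, $\lambda=0$, $\gamma=0$ and one codeword of weight $w$ at the origin estimates a coordinate by $t_w(y)=y/(1+we^{-y^2/2})$. It satisfies $|t_w(y)-y|\le1+\sqrt{2\log w}$. Moreover,
$$t_w(\xi+\zeta)^2\le4\xi^2+t_w(2\zeta)^2\le4\xi^2+4\zeta^2e^{\zeta^2/4}w^{-1/8}.$$
With $p'=\min(p,2)$, its risk at $\xi$ is therefore at most $C\{(1+\log w)|\xi|^{p'}+w^{-1/8}\}$. For $u\le1/2$, take $w=\min\{d^8,\lceil u^{-16}\rceil\}$ in Proposition 1 to obtain
$$\sup_{\Theta_p(u)}R(\hat\theta^*,\theta)\le Cu^{p'}\log(1/u)+C\Lambda^{13}/d.\tag{19}$$

By Theorem 2, (19) implies $\Delta_p(u,r)\le Cu^{p'}\log(1/u)$. Rescaling $\beta$ in (6) gives $\Delta_p(\kappa u,r)\ge\kappa^p\Delta_p(u,r)$ for $0<\kappa<1$. Thus $\Delta_p(\cdot,r)$ is continuous and nondecreasing on $[0,\infty)$. By monotonicity, the upper bound of Theorem 2 is uniform for bounded $u$.

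Define $j_n$ by $2^{j_n}=n^{1/(2\alpha+1)}$, and put $u_j=2^{-j/p}\|n^{1/2}\theta_j\|_p$. The Besov constraint is exactly the constraint in (7), and it implies $u_j\le M2^{-(j-j_n)(\alpha+1/2)}$.

Fix a large $D$. For $j<j_n-D$ use Proposition 1 with $g_0=0$, and for $j>j_n+D$ use (19). Since $p'(\alpha+1/2)>1$, these levels contribute at most
$$n^{-1}\{\epsilon_D2^{j_n}+C(\log n)^{14}\}$$
to the risk, where $\epsilon_D\to0$ as $D\to\infty$. The same bound holds for their contribution to the sum in (7).

On the boundedly many remaining levels, $u_j$ is bounded and $L_j^{-1}\log2^j\to r$. The regret at level $j$ is then at most $n^{-1}2^j\{\Delta_p(u_j,r)+o(1)\}$. Letting $D\to\infty$ proves the upper bound.

For the lower bound, take nearly optimal $u_j$ in (7) and set them to zero for $|j-j_n|>D$. Along a subsequence the remaining values converge, after shifting the index by $\lfloor j_n\rfloor$. At these levels use independent copies of the priors in Section 6.3, with radii slightly below the limits. The product prior is supported in the Besov body, and both the Bayes risks and the ideal risks add over levels. This proves (7).

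Finally, $\Delta_p(u,\infty)=0$, whereas $\Delta_p(u,r)>0$ for $u>0$ and $r<\infty$. If $L\ne o(\log n)$, some subsequence has $r<\infty$, and a single level near $j_n$ makes (7) of order $n^{-2\alpha/(2\alpha+1)}$. $\square$

## REFERENCES

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**.

Biroli, G., Bonnaire, T., de Bortoli, V. and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nat. Commun.* **15**.

Cai, T. T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27**.

Cai, T. T. and Zhou, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.* **37**.

Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. *Electron. J. Stat.* **8**.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**.

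Efromovich, S. (1985). Nonparametric estimation of a density of unknown smoothness. *Theory Probab. Appl.* **30**.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. Preprint.

Hall, P., Kerkyacharian, G. and Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9**.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**.

Merhav, N., Guo, D. and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inform. Theory* **56**.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*

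Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Tech. J.* **27**.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. Ser. B* **87**.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**.

Viswanathan, K. and Ordentlich, E. (2009). Lower limits of discrete universal denoising. *IEEE Trans. Inform. Theory* **55**.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. J. (2005). Universal discrete denoising: Known channel. *IEEE Trans. Inform. Theory* **51**.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**.

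Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**.
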